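# A Short Proof of the Basestock Target Structure in Merchant Energy Trading on a Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nadarajah and Secomandi (2014) characterize the optimal operation of a storage asset whose trades share network capacity with transport trades. If all capacities are multiples of a lot size, then the value function is piecewise linear concave with breakpoints at whole lots, the inventory target has slope zero or one on each lot, and two thresholds separate injection, inaction, and withdrawal. We give a short, self-contained proof. Cutting and netting trades turns the single period problem into a transportation problem. One supporting price per lot then yields both the value function and a formula for the target. We make explicit two features of the original setting, neither of which can be dropped: every path can be traded, and storage is not a shortcut between other nodes. We also correct an endpoint in the original statement, because a target can equal the threshold that bounds its region.

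## 1 Introduction

An energy merchant who holds both storage and pipeline contracts must decide how much pipeline capacity to spend on filling or emptying storage. Each additional unit injected or withdrawn may displace a profitable shipment. The reward from changing inventory therefore has many linear pieces, and the two basestock targets that are optimal with a single market (Secomandi 2010) no longer suffice. The main structural result of Nadarajah and Secomandi (2014, Proposition 4.4), hereafter NS, describes what replaces them.

The NS proof has three parts. An induction establishes concavity. The reward is then analyzed on an auxiliary network with four nodes per market and five for storage, using flow decomposition, unimodularity, and shortest path augmentation. Finally, a second induction follows the optimum as inventory grows, alternating between two types of optima and treating the boundary and the last stage separately.

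We know of no other complete proof of this result, but the literature offers ways to shorten its last part. Bannister and Kaye (1991) and Nascimento and Powell (2013) exploit piecewise linearity for a single store coupled to a linear system. A Bellman step with piecewise linear concave data can be evaluated by merging sorted lists of slopes (Tseng and Luo 1996, Girard 2026), and Girard (2026) obtains such data from a network by parametric linear programming. Cruise and Zachary (2015, Proposition 2) show that the action and the next inventory level can be chosen monotonically under convex costs. The shortest proof that we can assemble from these tools still requires the reduction to a network flow, its parametric analysis, the merging rule, and a treatment of ties.

Our proof replaces these steps with two observations. First, a trade can be cut wherever it uses capacity, because selling and repurchasing at the same market costs nothing. The pieces form a transportation problem, and the reward is the upper boundary of a planar image of its integral polytope. Second, the slope of the value function at the midpoint of a lot is a price that identifies *all* the optimal decisions on that entire lot. The target can then be read off, including at ties and boundaries. Beyond elementary arguments, we use only that a polytope is the convex hull of its vertices and that a concave function has a supporting line at each interior point of its domain.

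The underlying devices are classical, and we credit them where they appear. Our contribution is their combination into a short proof. We obtain both parts of the NS proposition, with the endpoint correction explained in §3.3. As in NS, capacities are multiples of a lot size. We state as an assumption two properties that are implicit in their setting: all paths can be traded, and storage is not a shortcut.

In §2 we present the model. In §3 we state the results and compare our formulation with that of NS. We conclude in §4. Appendix A contains all the proofs.

## 2 Model

We describe the trades in §2.1 and the stochastic dynamic program (SDP) in §2.2.

### 2.1 Network and Trades

The network is a finite directed graph. Its nodes are the markets $m\in\mathcal M$, the storage node ST, and possibly interconnect stations, which have neither prices nor capacities. The spot price vector is $\boldsymbol s=(s^m)\in\mathbb R_+^{\mathcal M}$. Moving one unit along arc $e$ costs $\kappa_e(\boldsymbol s)\ge 0$, an affine function of $\boldsymbol s$ that combines the marginal cost and the monetized in-kind loss. The arcs into and out of ST carry the injection and withdrawal charges.

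A *trade* $j$ is a simple directed path from an origin $o(j)$ to a different destination $d(j)$, both in $\mathcal M\cup\{\mathrm{ST}\}$, that does not have ST as an interior node. The set of available trades is $\mathcal J$. Its subsets $\mathcal J^I$ and $\mathcal J^W$ contain the injection trades, which end at ST, and the withdrawal trades, which start there. Setting $s^{\mathrm{ST}}:=0$, we define the margin of a trade and the reward from trade amounts $\boldsymbol x$ by

$$
\rho_j(\boldsymbol s):=s^{d(j)}-s^{o(j)}-\sum_{e\in j}\kappa_e(\boldsymbol s),\qquad r(\boldsymbol x,\boldsymbol s):=\sum_{j\in\mathcal J}\rho_j(\boldsymbol s)x_j. \tag{1}
$$

This is the NS reward with its terms grouped by arc. (Their displayed formula has a plus sign on the loss at an intermediate node. We follow their text, according to which this energy is purchased.)

A trade uses receipt capacity at its origin and delivery capacity at its destination whenever these nodes are markets. At an interior market it uses both capacities if that market is *metered*, and neither otherwise. Any subset of the markets may be metered, so both conventions for counting through traffic are covered. Let $\mathcal J^R(m)$ and $\mathcal J^D(m)$ be the sets of trades that use the receipt capacity $C^{R,m}\ge0$ and the delivery capacity $C^{D,m}\ge0$. Trade amounts must satisfy

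$$
\boldsymbol x\ge 0,\qquad \sum_{j\in\mathcal J^R(m)}x_j\le C^{R,m},\qquad \sum_{j\in\mathcal J^D(m)}x_j\le C^{D,m},\qquad \forall m\in\mathcal M. \tag{2}
$$

**Assumption 2.1.** *(i) The set $\mathcal J$ contains every trade of the network. (ii) If $(u,\mathrm{ST})$ and $(\mathrm{ST},v)$ are arcs with $u\ne v$, then $(u,v)$ is an arc and $\kappa_{(u,v)}\le\kappa_{(u,\mathrm{ST})}+\kappa_{(\mathrm{ST},v)}$.*

NS use (i) when they identify trades with the paths of their auxiliary network. Condition (ii) is vacuous when ST has a single neighbor, as in their network, where storage is reached through one interconnect station.

### 2.2 Stochastic Dynamic Program

A storage action $a$ is a reduction in inventory, so $a<0$ is an injection. Its reward is

$$
\bar r(a,\boldsymbol s):=\max\Big\{r(\boldsymbol x,\boldsymbol s):\ (2),\ \sum_{j\in\mathcal J^W}x_j=\max\{a,0\},\ \sum_{j\in\mathcal J^I}x_j=\max\{-a,0\}\Big\}. \tag{3}
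$$

Thus, injecting and withdrawing in the same period is forbidden. A maximum over an empty set is $-\infty$, and the domain of a function is the set on which it is finite.

The stages are $i=0,\dots,N-1$, and the discount factor is $\delta>0$. Inventory lies in $\mathcal Y:=[0,\bar y]$, with $\bar y>0$. The injection and withdrawal capacities are $C^I,C^W>0$. The array of forward curves $\boldsymbol F_i$, which includes the spot prices $\boldsymbol s_i$, follows an exogenous Markov process with $\mathbb E[s_k^m\mid\boldsymbol F_i]<\infty$ for $k\ge i$. In NS this expectation is a futures price. With $V_N:=0$, the continuation and value functions are

$$
W_i(z,\boldsymbol F_i):=\delta\,\mathbb E[V_{i+1}(z,\boldsymbol F_{i+1})\mid\boldsymbol F_i], \tag{4}
$$

$$
V_i(y,\boldsymbol F_i):=\max\big\{\bar r(y-z,\boldsymbol s_i)+W_i(z,\boldsymbol F_i):\ z\in\mathcal Y,\ -C^I\le y-z\le C^W\big\}, \tag{5}
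$$

for $y,z\in\mathcal Y$. The *target* is the smallest optimal next inventory level when the limits $C^I$ and $C^W$ are ignored:

$$
b_i(y,\boldsymbol F_i):=\min\operatorname*{argmax}_{z\in\mathcal Y}\big\{\bar r(y-z,\boldsymbol s_i)+W_i(z,\boldsymbol F_i)\big\}. \tag{6}
$$

**Assumption 2.2.** *The quantities $\bar y$, $C^I$, $C^W$, and $C^{R,m}$, $C^{D,m}$ for all $m\in\mathcal M$ are integer multiples of a lot size $G>0$.*

The lot size that NS construct from rational data satisfies this assumption. We need no condition on the initial inventory.

## 3 Analysis

We treat the reward in §3.1 and the SDP in §3.2. In §3.3 we explain where our statement differs in wording from that of NS.

A *lot* is an interval $[qG,(q+1)G]$ with $q$ an integer. A function is *lot concave* if its domain is a nonempty compact interval with endpoints in $G\mathbb Z$, it is concave, and it is affine on every lot in this domain.

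### 3.1 Reward Function

**Lemma 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. For each $\boldsymbol s\in\mathbb R_+^{\mathcal M}$, the function $\bar r(\cdot,\boldsymbol s)$ is lot concave and its domain contains $0$.*

This lemma corresponds to Lemma 4.3 of NS. Our proof reduces (3) to a linear program over pairs of receipt and delivery points, the kind of model that Secomandi and Wang (2012) use for transport contracts without storage. The integrality of its polytope is classical (Hoffman and Kruskal 1956). We include the textbook argument by alternating perturbation.

### 3.2 Value and Continuation Functions and Optimal Storage Policy

Both (5) and (6) split the inventory $y$ into an action $a$ and a remainder $z$. One lemma handles both problems.

**Lemma 3.2.** *Let $f$ and $g$ be lot concave, with domains $D_f$ and $D_g$. For $y\in D_f+D_g$, let $h(y):=\max_z\{f(y-z)+g(z)\}$ and let $\beta(y)$ be the smallest maximizer. Then $h$ is lot concave. Moreover, for each lot in $D_f+D_g$ there are $\hat z,\hat a\in G\mathbb Z$ such that, throughout this lot,*

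$$
\beta(y)=\max\{\hat z,\ y-\hat a\}. \tag{7}
$$

To interpret (7), attach an internal price to stored energy. At that price, $\hat z$ is the least that the merchant wishes to keep, and $\hat a$ is the most that the merchant wishes to release. Decoupling by a price is the principle behind the conjugacy of addition and infimal convolution (Rockafellar 1970, §16), and Cruise et al. (2014) develop a Lagrangian theory of storage along these lines. What matters here is that a single price works on a whole closed lot.

Proposition 3.3 is the NS result.

**Proposition 3.3.** *Suppose Assumptions 2.1 and 2.2 hold. Fix a stage $i$ and an array $\boldsymbol F_i$, and omit $\boldsymbol F_i$ from the notation.*

*(a) The functions $V_i$ and $W_i$ are piecewise linear concave on $\mathcal Y$, and their slopes change only at integer multiples of $G$.*

*(b) For each $q\in\{0,1,\dots,\bar y/G-1\}$ there is $\theta_q\in\{0,1\}$ such that*

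$$
b_i(y)=b_i(qG)+\theta_q(y-qG),\qquad\forall y\in[qG,(q+1)G].
$$

*The fixed points of $b_i$ form a nonempty interval $[\underline b_i,\bar b_i]$, and*

$$
y<b_i(y)\le\underline b_i\ \text{ if } y<\underline b_i,\qquad \bar b_i\le b_i(y)<y\ \text{ if } y>\bar b_i. \tag{8}
$$

*It is optimal to inject below this interval, do nothing on it, and withdraw above it. Specifically, an optimal storage action is*

$$
\bar A_i^*(y)=\begin{cases}\max\{-C^I,\ y-b_i(y)\}, & y\in[0,\underline b_i),\\ 0, & y\in[\underline b_i,\bar b_i],\\ \min\{C^W,\ y-b_i(y)\}, & y\in(\bar b_i,\bar y].\end{cases} \tag{9}
$$

By (7), this action is a multiple of $G$ whenever the inventory is. This gives the exact discretization of inventory that NS use in their computations. Targets with slopes zero and one also arise in inventory theory under piecewise linear convex ordering costs, where they define finite generalized basestock policies (see Porteus 1990).

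### 3.3 Discussion of the Statement

NS state that the target lies in the same region as the current inventory. For the two half-open regions, this must be read with the threshold included, as in (8). Indeed, suppose $\underline b_i>0$. The function $y-b_i(y)$ is negative to the left of $\underline b_i$ and zero at $\underline b_i$, so it has slope one immediately to the left. There $b_i(y)=\underline b_i$, which is not in $[0,\underline b_i)$. The withdrawal region is symmetric.

NS do not list Assumption 2.1 as a hypothesis, but the result is false if either part is simply omitted. In both of the following examples the arc costs are zero, and $G$, $\delta$, and all receipt and delivery capacities equal one.

*Omitting (i).* Take three metered markets with unit prices, an interconnect station IC, $N=1$, and $\bar y=C^I=C^W=2$. Allow only the trades ST–IC–1–2, ST–IC–2–3, and ST–IC–3–1. Each pair of trades shares a delivery capacity. Hence $V_0(y)=\min\{y,3/2\}$, which has a breakpoint inside a lot.

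*Omitting (ii).* Join each of two markets to ST in both directions, but not to each other. Let $N=2$ and $\bar y=C^I=C^W=1$, with deterministic prices $(1,3)$ followed by $(2,2)$. Then $W_0(z)=2z$ and $V_0(y)=\max\{1+y,3y\}$, which is not concave.

Assumption 2.1 enters our argument only through Lemma 3.1. Proposition 3.3 therefore also holds for any other network and set of trades whose reward $\bar r(\cdot,\boldsymbol s)$ is lot concave.

## 4 Conclusions

Under Assumptions 2.1 and 2.2, the storage policy structure of NS follows from two facts. The single period problem is a transportation problem, and one price determines every optimal split of inventory on a lot. The first fact places the breakpoints of the reward at whole lots. The second carries this property through the SDP and gives the target formula (7), from which the thresholds and the decision rule follow. The argument relies on inventory being scalar, and we make no claim about networks with several storage assets.

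## Appendix A: Proofs

We measure energy in lots, so that $G=1$ and all capacities are integers.

**Proof of Lemma 3.1.** Fix $\boldsymbol s$. Call a trade a *leg* if none of its interior nodes is a metered market. A leg uses capacity only at its ends. Let $P$ be the set of vectors that satisfy (2) and are supported on legs, with simultaneous injection and withdrawal allowed. This set contains $0$, and it is a polytope because every leg has a market at one end. Write $\omega(\boldsymbol x):=\sum_{j\in\mathcal J^W}x_j-\sum_{j\in\mathcal J^I}x_j$. We first show that

$$
\bar r(a,\boldsymbol s)=\max\{r(\boldsymbol x,\boldsymbol s):\ \boldsymbol x\in P,\ \omega(\boldsymbol x)=a\}. \tag{10}
$$

*Cutting.* Take a feasible solution of (3) and cut each trade at its interior metered markets. The pieces are legs. Capacity use and $\omega$ are unchanged, and so is the reward, because the prices at the cuts cancel in (1). This proves "$\le$" in (10).

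*Netting.* Suppose $\boldsymbol x\in P$ is positive on both an injection leg $j$ and a withdrawal leg $k$. Subtract $\epsilon:=\min\{x_j,x_k\}$ from both amounts.

- If $o(j)=d(k)$, then $\rho_j+\rho_k\le0$, so no reward is lost.
- Otherwise, join the two paths and remove ST, using Assumption 2.1(ii) if the nodes before and after ST differ. Erasing loops leaves a path $\ell$ from $o(j)$ to $d(k)$. Its interior nodes are interior to $j$ or $k$, so it is a leg, and it uses the same capacities as $j$ and $k$ together. Assumption 2.1(ii) and the nonnegativity of arc costs give $\rho_\ell\ge\rho_j+\rho_k$. Add $\epsilon$ to $x_\ell$.

In both cases we remain in $P$, preserve $\omega$, lose no reward, and use fewer storage legs. Repetition therefore ends at a feasible solution of (3). This proves "$\ge$" in (10).

*Integrality.* Regard leg $j$ as an edge of a bipartite multigraph, joining a receipt copy of $o(j)$ to a delivery copy of $d(j)$. Constraints (2) place integer bounds on the total amounts at the copies of the markets. Suppose $\boldsymbol x\in P$ is not integral. Its fractional edges either contain a cycle, necessarily even, or form a forest, which contains a path between two leaves. Let $\boldsymbol\xi$ alternate between $1$ and $-1$ along this cycle or path and vanish elsewhere. Moving along $\boldsymbol\xi$ changes no total except at the two leaves. A leaf meets exactly one fractional edge, so its total is fractional and any bound on it is slack. Fractional amounts are also positive. Hence $\boldsymbol x\pm\eta\boldsymbol\xi\in P$ for small $\eta>0$, and $\boldsymbol x$ is not a vertex of $P$.

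The image of $P$ under $\boldsymbol x\mapsto(\omega(\boldsymbol x),r(\boldsymbol x,\boldsymbol s))$ is thus the convex hull of finitely many points with integer first coordinates, and it contains $(0,0)$. By (10), its upper boundary is the graph of $\bar r(\cdot,\boldsymbol s)$. $\square$

**Proof of Lemma 3.2.** The maximum defining $h$ and its smallest maximizer exist by continuity and compactness. The function $h$ is concave, because a convex combination of optimal splits of two points is a split of the corresponding combination of these points.

Fix a lot in $D_f+D_g$, and let $\lambda$ be the slope of a supporting line of $h$ at its midpoint. This midpoint maximizes $h(y)-\lambda y$. Because $f$ and $g$ are lot concave, the sets

$$
A:=\operatorname*{argmax}_a\{f(a)-\lambda a\},\qquad Z:=\operatorname*{argmax}_z\{g(z)-\lambda z\}
$$

are compact intervals with integer endpoints. Let $\mu$ be the sum of these two maxima. Then

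$$
f(a)+g(z)\le\mu+\lambda(a+z),\quad\text{with equality if and only if } a\in A\text{ and } z\in Z. \tag{11}
$$

Consequently, $h(y)-\lambda y$ has maximum $\mu$ and attains it exactly on $A+Z$. This interval has integer endpoints and contains the midpoint of the lot, so it contains the whole lot. For every $y$ in the lot, we conclude that $h(y)=\mu+\lambda y$ and, by (11), that the set of maximizers $z$ is $Z\cap(y-A)$. Its smallest element is $\max\{\min Z,\ y-\max A\}$, which is (7). $\square$

**Proof of Proposition 3.3.** *Part (a).* We use backward induction from $V_N=0$. Suppose $V_{i+1}(\cdot,\boldsymbol F_{i+1})$ is lot concave on $\mathcal Y$ for every $\boldsymbol F_{i+1}$. Expectation preserves both concavity and being affine on a fixed lot, so $W_i$ is lot concave. Let $f$ be the restriction of $\bar r(\cdot,\boldsymbol s_i)$ to $[-C^I,C^W]$, and let $g:=W_i$. By Lemma 3.1, $f$ is lot concave and $0\in D_f$, so $\mathcal Y\subseteq D_f+D_g$. By (5), $V_i$ is the restriction to $\mathcal Y$ of the function $h$ in Lemma 3.2. It is therefore lot concave.

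The same induction shows that these expectations exist and are finite. Each $\bar r(a,\cdot)$ with $a$ feasible is continuous. For integer $y$, (7) gives an integer maximizer in (5), so $V_i(y,\cdot)$ is a maximum of finitely many measurable functions. Measurability for other $y$ follows by interpolation. As NS observe, not trading earns zero and rewards are bounded by sales revenue, which gives

$$
0\le V_i(y,\boldsymbol F_i)\le\sum_{k=i}^{N-1}\delta^{k-i}\sum_{m\in\mathcal M}C^{D,m}\,\mathbb E[s_k^m\mid\boldsymbol F_i].
$$

This bound has finite conditional expectation at the preceding stage.

*Part (b).* Apply Lemma 3.2 with $f:=\bar r(\cdot,\boldsymbol s_i)$ and $g:=W_i$, so that $b_i=\beta$ on $\mathcal Y$. The two terms in (7) cross at the integer $\hat z+\hat a$, so one of them is the maximum throughout the lot. This gives the asserted formula with $\theta_q\in\{0,1\}$.

It follows that both $b_i(y)$ and $\Delta(y):=y-b_i(y)$ are continuous and nondecreasing. Because $\Delta(0)\le0\le\Delta(\bar y)$, the zeros of $\Delta$ form a nonempty interval $[\underline b_i,\bar b_i]$, with $\Delta<0$ to its left and $\Delta>0$ to its right. For $y<\underline b_i$, monotonicity gives $y<b_i(y)\le b_i(\underline b_i)=\underline b_i$. For $y>\bar b_i$, it gives $\bar b_i=b_i(\bar b_i)\le b_i(y)<y$. This proves (8).

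Finally, the function $a\mapsto\bar r(a,\boldsymbol s_i)+W_i(y-a)$ is concave on an interval that contains $0$, and $\Delta(y)$ maximizes it. The point of $[-C^I,C^W]$ nearest to $\Delta(y)$ lies between $0$ and $\Delta(y)$. It is therefore feasible in (5) and, by concavity, optimal. Given the sign of $\Delta(y)$ in each of the three regions, this point is (9). $\square$
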